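# When Average Classification Error Determines Mutual Information: Bounds for Any Dimension and Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding studies report a classification error, while the quantity of scientific interest is often the mutual information $I$ between stimulus and response. Zheng and Benjamini connected the two through a high-dimensional limit, in which the average $k$-class Bayes error becomes an explicit function of $I$. Their theorem keeps $k$ and $I$ fixed, gives no rate, and assumes that an array of log-likelihoods is jointly asymptotically normal.

We replace the limit by an inequality. If $I_k$ is the information inferred from the $k$-class error, then $|\sqrt{I_k}-\sqrt I|\le 5\epsilon\sqrt{I+\log k}$ for all $k$ and $I$, where $\epsilon\le1/2$ bounds the fluctuation of a stopping time attached to the model. A finer form of the inequality is optimal up to a constant outside a narrow window. We bound $\epsilon$ for several classes of dependent models. For logistic responses to a Gaussian stimulus, it is controlled by the operator norm of the coefficient matrix. In the original regime we give a necessary and sufficient condition for the limit, and we show that the original hypotheses, read literally, do not suffice.

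## 1 Introduction

A common way to ask what a brain region encodes is to train a classifier that identifies the stimulus $X$ from the recorded response $Y$ [2]. Its error rate is easy to measure even when $Y$ has thousands of coordinates, but it changes with the number of stimuli in the experiment. The mutual information
$$I=I(X;Y)=\mathbf E\,u(X,Y),\qquad u(x,y)=\log\frac{p(x,y)}{p(x)p(y)},$$
has no such dependence, but is hard to estimate. The usual conversions, through Fano's inequality or the confusion matrix [3], cannot report more than $\log k$ nats from a $k$-class experiment.

Zheng and Benjamini [1] proposed a conversion without this ceiling. Let $e_k$ be the Bayes error for $k$ randomly drawn stimuli, averaged over the draw, and let
$$\pi_k(c)=1-\int\phi(z-c)\Phi(z)^{k-1}\,dz,$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. Their main theorem asserts that $e_k\to\pi_k(\sqrt{2\iota})$ for fixed $k$, along a sequence of models satisfying four assumptions:

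- **A1.** $I\to\iota<\infty$.
- **A2.** The $k\times k$ array of log-likelihoods is jointly asymptotically normal after rescaling.
- **A3.** The value of $u$ at an unrelated stimulus and response is asymptotically normal after rescaling.
- **A4.** The values of $u$ at one response and two different stimuli are asymptotically uncorrelated.

This motivates reading $I_k=\frac12\pi_k^{-1}(e_k)^2$ as the information. It leaves open how large $I_k-I$ is in a given model, and how far $I$ and $k$ may grow.

Later work on this problem gave further relations between accuracy and information [4], and expressed $e_k$ as a weighted area under an ROC curve [5, 6]. Two other literatures come closer to our question. In coding theory, $e_k$ is the error of a random code. Very noisy memoryless channels have the error exponent of orthogonal signals [7], and precise asymptotics are known for a fixed memoryless channel [8, 9]. These results rest on independent coordinates. In differential privacy, Berry–Esseen bounds for ROC curves are known under independent composition [10] and, recently, under fully adaptive composition [11]. Such bounds are additive, so they cease to control $I_k$ once $e_k$ or $1-e_k$ falls below the additive error. With $d$ coordinates, this happens as soon as $I$ or $\log k$ reaches order $\log d$ while the other stays bounded.

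### 1.1 Our contributions

We represent $u(X,Y)$ as a Brownian motion with drift $1/2$, stopped at a random time $\tau$ with mean $2I$. Every model has such a *clock*, and the formula $e_k=\pi_k(\sqrt{2I})$ is exact when the clock is constant. Theorem 1 shows that if $\sqrt\tau$ has sub-Gaussian fluctuations of size $\epsilon\le1/2$, then
$$|\sqrt{I_k}-\sqrt I|\le5\epsilon\sqrt{I+\log k}\qquad\text{for every }k\ge2.$$
No independence is assumed and no limit is taken.

Theorem 2 settles the regime of [1]. Under A1, the limit formula holds for all $k$ if and only if some clock concentrates, and if and only if a single bivariate central limit theorem holds. The convergence is then automatically uniform in $k$.

Theorem 3 bounds $\epsilon$ in terms of model parameters, including for dependent coordinates. For $d$ independent, comparably informative coordinates with bounded information density, it gives $I_k/I\to1$ throughout the range $I=o(d)$, $\log k=o(d)$.

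The tools have a long history. The relation between the mean and variance of a Gaussian log-likelihood ratio is central to Le Cam's theory [12]. Embeddings in drifted or geometric Brownian motion are known [13, 14], and we use the constructions of Skorokhod, Bass [15] and Föllmer [16]. Comparing convex payoffs by Itô's formula is familiar from option pricing [17]. Eldan, Mikulincer and Zhai [18] derived quantitative central limit theorems from the concentration of a martingale embedding. To our knowledge, the comparison of $k$-class errors in Lemma 2, and the bounds and characterization that follow from it, are new.

Section 2 states the results. Section 3 treats the logistic model, the sharpness of the bound, and a counterexample to the literal statement of [1]. Section 4 discusses limitations. Proofs are in the appendix.

## 2 Theory

### 2.1 Setting

Let $X,Y$ take values in standard Borel spaces, with $I<\infty$. Let $L=e^u$ be the density of their joint law with respect to the product of the marginals, and put $J(y)=\mathbf E[u(X,Y)\mid Y=y]$. We write $X',X''$ for independent copies of $X$ that are also independent of $(X,Y)$.

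Draw $k\ge2$ exemplars independently from the law of $X$, choose one uniformly, and generate a response from it. The *average Bayes error* $e_k$ is the smallest probability of misidentifying the chosen index, given the exemplars and the response.

Let $M$ be the maximum of $k-1$ independent standard normal variables, and let $Z$ be another independent standard normal. Then $\pi_k(c)=\Pr[M+Z>c]$. This is a decreasing bijection from $\mathbb R$ to $(0,1)$, with $\pi_k(0)=1-1/k\ge e_k$. Put
$$\sigma=\sqrt{2I},\qquad \sigma_k=\sqrt{2I_k}=\pi_k^{-1}(e_k),\qquad \mu_k=\mathbf EM,\qquad G_k=1+\sqrt{2\log k}.$$

**Definition.** Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)$, let $Y$ be $\mathcal F_0$-measurable, and set $S_t=W_t+t/2$. A *clock* for the model is a finite stopping time $\tau$ such that $(Y,S_\tau)$ has the law of $(Y,u(X,Y))$.

The *spread* of an integrable random variable $V\ge0$ is
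$$\operatorname{sp}(V)=\big\|\sqrt V-\sqrt{\mathbf EV}\big\|_{\psi_2},\qquad \|\xi\|_{\psi_2}=\inf\{a>0:\mathbf Ee^{\xi^2/a^2}\le2\}.$$
The symbols $C$ and $c_0$ denote positive absolute constants, which may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Universality result

Two lemmas connect the clock to the information and to the error.

**Lemma 1.** *Every model has a clock. Every clock satisfies $\mathbf E[\tau\mid Y]=2J(Y)$, and hence $\mathbf E\tau=2I$.*

**Lemma 2.** *For every clock, every $k\ge2$ and every $c>0$,*
$$\pi_k(c)-e_k\le\min\Big\{\Pr[\tau>c^2],\ \frac{G_k}{2c}\mathbf E(\tau-c^2)_+\Big\},$$
$$e_k-\pi_k(c)\le\min\Big\{\Pr[\tau<c^2],\ \frac{G_k}{c}\mathbf E(c^2-\tau)_+\Big\}.$$

The remainders involve only the tails of one stopping time. Moving $c$ slightly away from $\sigma$ makes them exponentially small, which allows us to invert $\pi_k$ far into its tails.

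**Theorem 1.** *Suppose the model has a clock with $\operatorname{sp}(\tau)\le\epsilon$, where $0<\epsilon\le1/2$. For every $k\ge2$, with $H=\min\{G_k,1/\epsilon\}$,*
$$|\sigma_k-\sigma|\le2\epsilon\sqrt{(\sigma-\mu_k)^2+\log H+4}.\tag{1}$$
*In particular,*
$$|\sqrt{I_k}-\sqrt I|\le5\epsilon\sqrt{I+\log k}.\tag{2}$$
*Moreover,*
$$\sup_{k\ge2}\big|e_k-\pi_k(\sqrt{2I})\big|\le\epsilon\big(2+\sqrt{\log(1/\epsilon)}\big).\tag{3}$$

When the information converges, concentration of a clock in probability is also necessary.

**Theorem 2.** *For a sequence of models and a number $0\le\iota<\infty$, consider the following statements.*

*(i) $e_k\to\pi_k(\sqrt{2\iota})$ for each $k\ge2$.*

*(ii) $\sup_{k\ge2}|e_k-\pi_k(\sqrt{2\iota})|\to0$.*

*(iii) $(u(X',Y),u(X'',Y))$ converges in law to a pair of independent $N(-\iota,2\iota)$ variables.*

*(iv) There are clocks with $\tau\to2\iota$ in probability.*

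*The implications (iii) $\Rightarrow$ (iv) $\Rightarrow$ (ii) $\Rightarrow$ (i) always hold. If $I\to\iota$, all four statements are equivalent.*

Condition (iii) is part of what the proof in [1] extracts from A1–A4, once its interchanges of limits and expectations are granted. Theorem 2 therefore contains that result in corrected form, together with its converse.

The hypothesis of Theorem 1 can be checked from the model.

**Theorem 3.** *Each of the following models has a clock with the stated spread.*

*(a) **Weak coordinates.** Let $X=(X_1,\dots,X_d)$. Suppose that*
$$u_m=\log\frac{p(x_m\mid x_{<m},y)}{p(x_m\mid x_{<m})}$$
*satisfies $|u_m|\le\eta$ for all $m,x,y$. With $V=2\sum_m\mathbf E[u_m\mid Y,X_{<m}]$,*
$$\operatorname{sp}(\tau)\le C(\eta+\operatorname{sp}(V)).$$
*If $Y=(Y_1,\dots,Y_d)$ and the pairs $(X_m,Y_m)$ are independent, then $\operatorname{sp}(\tau)\le C\eta$.*

*(b) **Gaussian stimulus, arbitrary response.** Let $X$ be standard normal in $\mathbb R^p$. Suppose that $u(\cdot,y)$ is $C^2$ with $\|\nabla_x^2u\|\le\kappa\le1/2$ everywhere. Then*
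$$\operatorname{sp}(\tau)\le C\kappa+\sqrt2\operatorname{sp}(J(Y)).$$
*In particular, if $(X,Y)$ is jointly Gaussian with largest canonical correlation $\rho\le1/2$, then $\operatorname{sp}(\tau)\le C\rho$.*

*(c) **Linear–nonlinear populations.** Let $X$ be standard normal in $\mathbb R^p$, and let $B$ have columns $b_1,\dots,b_q$, with $\|B\|\le1/2$. Given $X$, let $Y_1,\dots,Y_q$ be independent and finite-valued, with*
$$\Pr[Y_j=a\mid X]=\exp\lambda_j(a,b_j^TX).$$
*Suppose that each $\lambda_j(a,\cdot)$ is $C^2$ with first and second derivatives bounded by $1$ in absolute value, and that $I>0$. Then*
$$\operatorname{sp}(\tau)\le C\|B\|\big(1+\|B\|_F/\sqrt I\big).$$
*For logistic responses, $\lambda_j(a,s)=as-\log(1+e^s)$ with $a\in\{0,1\}$, we have $I\ge c_0\|B\|_F^2$, and hence $\operatorname{sp}(\tau)\le C\|B\|$.*

### 2.3 High-dimensional estimator

The estimator of [1] is $\hat I_{HD}=\frac12\pi_k^{-1}(\hat e)^2$, where $\hat e\in(0,1)$ is an estimated error rate. Lemma 3 in the appendix shows that $\pi_k^{-1}\circ\Phi$ is $\sqrt2$-Lipschitz for every $k$. Under the hypothesis of Theorem 1, it follows that
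$$\big|\hat I_{HD}^{1/2}-\sqrt I\big|\le|\Phi^{-1}(\hat e)-\Phi^{-1}(e_k)|+5\epsilon\sqrt{I+\log k}.$$
The first term is the cost of training and testing. The second is the cost of using the universal formula.

One direction holds for an arbitrary classifier. If its average generalization error is $e\le1-1/k$, then $e\ge e_k$, so $\tilde I=\frac12\pi_k^{-1}(e)^2\le I_k$. By (2),
$$\sqrt I\ge\frac{\tilde I^{1/2}-5\epsilon\sqrt{\log k}}{1+5\epsilon}.$$

## 3 Examples

The simulations of [1] use the multiple-response logistic model. Theorems 1 and 3(c) cover it for all $p,q,k$ and every matrix with $0<\|B\|\le c_0$:
$$\Big|\sqrt{I_k/I}-1\Big|\le C\Big(\|B\|+\sqrt{\frac{\log k}{r(B)}}\Big),\qquad r(B)=\frac{\|B\|_F^2}{\|B\|^2}.$$
The columns of $B$ may overlap arbitrarily. The stable rank $r(B)$ plays the role of the dimension.

For $d$ independent coordinates with $|u_m|\le\eta\le1$ and $I\asymp d\eta^2$, we likewise get $I_k/I\to1$ when $I+\log k=o(d)$. Some restriction on $k$ is needed. Indeed $k(1-e_k)\le\sup L\le e^{d\eta}$, whereas Jensen's inequality gives $k(1-\pi_k(c))\ge\exp(c\mu_{k+1}-c^2/2)$. Take $c=\min\{\sigma_k,\mu_{k+1}\}$ to get $c\mu_{k+1}\le2d\eta$. Since $\mu_{k+1}^2\sim2\log k$, it follows that $I_k/I\to0$ when $(\log k)/d\to\infty$.

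The next result shows that the terms in Theorem 1 are needed.

**Proposition 1.**

*(a) Let $k\ge2$, $\sigma\ge1$, $|\sigma-\mu_k|\ge10$ and $0<\epsilon\le1/2$. Some model with $\sqrt{2I}=\sigma$ has a clock of spread at most $\epsilon$ and satisfies $\sigma_k-\sigma\ge c_0\epsilon|\sigma-\mu_k|$.*

*(b) For every sufficiently small $\epsilon$ there are models indexed by $k$, with clocks of spread at most $\epsilon$ and $|\sigma-\mu_k|\le1$, for which both $\sigma_k-\sigma$ and $\pi_k(\sigma)-e_k$ exceed $c_0\epsilon\sqrt{\log(1/\epsilon)}$ when $k$ is large.*

*(c) For every $d$ and small $\theta>0$ there are two models with $d$ i.i.d. coordinates, $|u_m|\le C\theta$ and $I\asymp d\theta^2$, which have the same $e_2$ and whose informations have ratio $1+\frac89\theta+O(\theta^2)$.*

By (a), inequality (1) is sharp up to an absolute constant whenever $\sigma\ge1$ and $(\sigma-\mu_k)^2\ge\max\{100,\log H\}$. Here $\log H$ grows at most like $\log\log k$. A different conversion formula cannot remove the gap, because a model with the constant clock $\sigma_k^2$ has the same $e_k$ and has information $I_k$. By (b), the order of (3) is sharp. By (c), the rate $d^{-1/2}$ that we obtain for independent coordinates with $I\asymp1$ cannot be improved in general.

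Finally, we record why the statement in [1] needs correction.

**Proposition 2.** *There is a sequence of models satisfying A1–A4 with $\iota=\frac12+\log2$, for which $e_k\to\pi_k(1)\ne\pi_k(\sqrt{2\iota})$ for every $k\ge2$.*

In this example a rare event carries a fixed amount of information, which convergence in law cannot detect.

## 4 Discussion

The link between error and information proposed in [1] extends well beyond fixed $k$ and fixed $I$. It requires that evidence about the stimulus accumulate for a nearly deterministic time. Many weak independent coordinates are one way to achieve this. A smooth dependent population with no strongly informative direction is another.

Three limitations remain. First, we bound the spread from a model, with constants that we have not optimized, and we do not estimate it from data. Second, the converse in Theorem 2 concerns bounded information, and we have not matched (1) at every point of the window around $\sigma=\mu_k$. Third, as in [1], two-sided estimation requires a classifier whose error is close to the Bayes error.

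## References

[1] Zheng, C. Y. & Benjamini, Y. (2016). "Estimating mutual information from average classification error." arXiv:1606.05229.

[2] Haxby, J. V., et al. (2001). "Distributed and overlapping representations of faces and objects in ventral temporal cortex." *Science* 293.

[3] Quian Quiroga, R. & Panzeri, S. (2009). "Extracting information from neuronal populations: information theory and decoding approaches." *Nature Reviews Neuroscience* 10.

[4] Zheng, C. Y. (2017). *Supervised Evaluation of Representations.* PhD thesis, Stanford University.

[5] Zheng, C., Achanta, R. & Benjamini, Y. (2018). "Extrapolating expected accuracies for large multi-class problems." *JMLR* 19.

[6] Slavutsky, Y. & Benjamini, Y. (2021). "Predicting classification accuracy when adding new unobserved classes." *ICLR*.

[7] Gallager, R. G. (1968). *Information Theory and Reliable Communication.* Wiley.

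[8] Polyanskiy, Y., Poor, H. V. & Verdú, S. (2010). "Channel coding rate in the finite blocklength regime." *IEEE Trans. Inform. Theory* 56.

[9] Honda, J. (2017). "Comprehensive analysis on exact asymptotics of random coding error probability." arXiv:1707.04401.

[10] Dong, J., Roth, A. & Su, W. J. (2022). "Gaussian differential privacy." *J. R. Stat. Soc. B* 84.

[11] Tran, L., Koskela, A., Räisä, O. & Honkela, A. (2026). "f-differential privacy filters: validity and approximate solutions." arXiv:2602.06756.

[12] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

[13] Ankirchner, S., Heyne, G. & Imkeller, P. (2008). "A BSDE approach to the Skorokhod embedding problem for the Brownian motion with drift." *Stochastics and Dynamics* 8.

[14] Gushchin, A. & Urusov, M. (2013). "Processes that can be embedded in a geometric Brownian motion." arXiv:1310.1172.

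[15] Bass, R. F. (1983). "Skorokhod imbedding via stochastic integrals." *Séminaire de Probabilités XVII*.

[16] Föllmer, H. (1985). "An entropy approach to the time reversal of diffusion processes." In *Stochastic Differential Systems.* Springer.

[17] El Karoui, N., Jeanblanc-Picqué, M. & Shreve, S. E. (1998). "Robustness of the Black and Scholes formula." *Mathematical Finance* 8.

[18] Eldan, R., Mikulincer, D. & Zhai, A. (2020). "The CLT in high dimensions: quantitative bounds via martingale embedding." *Ann. Probab.* 48.

[19] Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

[20] Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[21] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

## 5 Appendix

We use four standard facts.

**F1.** The $\psi_2$ norm is equivalent, up to absolute constants, to the best scale in a sub-Gaussian tail bound. For any $a\ge0$ we have $|\sqrt{\mathbf EV}-a|\le\|\sqrt V-a\|_2$, so $\operatorname{sp}(V)\le C\|\sqrt V-a\|_{\psi_2}$.

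**F2** [19]. A probability density $e^{-U}$ with $\nabla^2U\succeq\alpha\,\mathrm{Id}$, $\alpha>0$, is the image of the standard normal law under an $\alpha^{-1/2}$-Lipschitz map, which in dimension one is increasing (Caffarelli). Under this density,
$$\operatorname{Var}\varphi\le\alpha^{-1}\mathbf E|\nabla\varphi|^2,\qquad\log\mathbf Ee^{\varphi-\mathbf E\varphi}\le\operatorname{Lip}(\varphi)^2/(2\alpha).$$
If also $\nabla^2U\preceq\alpha'\,\mathrm{Id}$, the covariance is at least $\mathrm{Id}/\alpha'$ (Cramér–Rao). The exponential inequality also holds on Wiener space, with $\alpha=1$ and the Cameron–Martin norm.

**F3** [20, Theorem 6.7, applied to $\pm f$]. Let $Y$ have independent finite-valued coordinates. Suppose $\sum_j(f(y^j)-f(y))^2\le v$ for all $y$ and all points $y^j$ that agree with $y$ outside coordinate $j$. Then $\Pr[|f(Y)-\mathbf Ef(Y)|>t]\le2e^{-t^2/(2v)}$.

**F4** [21]. A continuous local martingale $(R_t)_{t\le1}$ with $R_0=0$ can be written as $R_t=W_{[R]_t}$ on an extended space. Here $W$ is a Brownian motion for a filtration that contains the initial information at time zero and makes $[R]_1$ a stopping time. For a sequence of such martingales, $\sup_t|R_t|\to0$ in probability if and only if $[R]_1\to0$ in probability.

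**Lemma 3.** *The density of $M$ is at most $G_k$. Also $0\le\mu_k\le\sqrt{2\log k}$ and $\operatorname{Var}M\le1$. For $s>0$, the density $f_s$ of $M+sZ$ satisfies*
$$(1+s^2)^{-1}\le-(\log f_s)''\le s^{-2}.$$
*In particular, $\pi_k^{-1}\circ\Phi$ is $\sqrt2$-Lipschitz.*

**Proof.** The density of $M$ is $(k-1)\phi(x)\Phi(x)^{k-2}$. It is at most $1+x_+$, because $\phi(x)\le(1+x_+)\Phi(-x)$ and $(k-1)\Phi(-x)\Phi(x)^{k-2}\le1$. It is at most $k\phi(x)\le1$ when $x\ge\sqrt{2\log k}$. This proves the first claim, and the bounds on $\mu_k$ are standard.

Since $\Phi$ is log-concave, F2 applies to $M$ with $\alpha=1$. It applies to $M$ given $M+sZ$ with $\alpha=1+s^{-2}$. The curvature bounds now follow from
$$-(\log f_s)''(x)=s^{-2}-s^{-4}\operatorname{Var}(M\mid M+sZ=x).$$
Finally, apply F2 to $f_1$ with $\alpha=1/2$. $\Box$

**Proof of Lemma 1.** We use Bass's construction. Let $F_y$ be the distribution function of $u(X,Y)$ given $Y=y$, and put
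$$\psi_y(z)=\exp\{-F_y^{-1}(\Phi(z))\},\qquad m(y)=\mathbf E\psi_y(Z)=\Pr[L(X',y)>0]\in(0,1].$$
For a Brownian motion $\beta$ independent of $Y$, set
$$N_t=\mathbf E[\psi_Y(\beta_1)\mid Y,(\beta_s)_{s\le t}]/m(Y).$$
This is a strictly positive continuous martingale starting at $1$. With $R=-\int dN/N$, we have $-\log N=R+[R]/2$.

First run $S$, with independent noise, until the time $\tau_0$ at which it hits $-\log m(Y)\ge0$. Then continue it with the Brownian motion that F4 associates to $R$. At
$$\tau=\tau_0+[R]_1,\tag{4}$$
its value is $-\log\psi_Y(\beta_1)$, which has conditional law $F_Y$. Thus $\tau$ is a clock.

Now let $\tau$ be any clock. By the strong Markov property, the largest subsequent drop of $S$ below $S_{\tau\wedge n}$ is exponential with mean $1$. Hence $\frac12\mathbf E(\tau\wedge n)=\mathbf ES_{\tau\wedge n}\le I+1$, so $\mathbf E\tau<\infty$. Optional stopping gives $\mathbf E[W_\tau\mid Y]=0$, and therefore $J(Y)=\frac12\mathbf E[\tau\mid Y]$. $\Box$

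**Proof of Lemma 2.** Let $Q_y$ be the quantile function of $L(X',y)$. It is a nondecreasing probability density on $(0,1)$. Given exemplars $x_1,\dots,x_k$, the Bayes accuracy is $k^{-1}\int\max_jL(x_j,y)\,P_Y(dy)$. Averaging gives the ROC representation (compare [5, 6])
$$1-e_k=\mathbf E\int_0^1t^{k-1}Q_Y(t)\,dt=\mathbf E\,\mathcal R_Y(M),\qquad \mathcal R_y(m)=\int_{\Phi(m)}^1Q_y(t)\,dt,\tag{5}$$
with $M$ independent of everything else. Since $Q_y$ is nondecreasing, $\mathcal R_y(m)$ is the minimum over $K\ge0$ of $K\Phi(-m)+\int(Q_y-K)_+$. Changing measure from $X'$ to $X$ given $Y$ yields
$$\mathcal R_Y(m)=\min_{K\ge0}\Big\{K\Phi(-m)+\mathbf E\big[(1-Ke^{-S_\tau})_+\mid Y\big]\Big\}.\tag{6}$$
Write $T=c^2$.

*Upper bound on accuracy.* Choose $K=e^{cm-T/2}$ in (6). A Gaussian calculation gives
$$K\Phi(-m)+\mathbf E(1-Ke^{-S_T})_+=\Phi(c-m).$$
Let $\varrho\le G_k/c$ be the density of $cM-T/2$, and let $h(s)=\int_{-\infty}^s(1-e^{v-s})\varrho(v)\,dv$. Averaging over $m=M$ gives
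$$\pi_k(c)-e_k\le\mathbf Eh(S_\tau)-\mathbf Eh(S_T).$$
We have $0\le h\le1$, $0\le h'\le1$ and $h'+h''=\varrho$. Itô's formula, with bounded and monotone convergence, shows that for every finite stopping time $\theta$,
$$\mathbf Eh(S_\theta)=h(0)+\tfrac12\mathbf E\int_0^\theta\varrho(S_t)\,dt.$$
So $\pi_k(c)-e_k\le\mathbf Eh(S_{\tau\vee T})-\mathbf Eh(S_T)$. This is at most $\Pr[\tau>T]$, since $0\le h\le1$. By the last display it is also at most $\frac{G_k}{2c}\mathbf E(\tau-T)_+$.

*Lower bound on accuracy.* Let $A=\{W_T+\tau\wedge T>cm\}\in\mathcal F_T$. By Girsanov's theorem, under the density $e^{-S_{\tau\wedge T}}$ the process $W_t+\tau\wedge t$, $t\le T$, is a Brownian motion independent of $\mathcal F_0$. Since $e^{-S}$ is a nonnegative martingale, $\mathbf E[e^{-S_\tau}\mid\mathcal F_T]\le e^{-S_{\tau\wedge T}}$. Therefore
$$\mathbf E[1_Ae^{-S_\tau}\mid Y]\le\Phi(-m).$$
Using $(1-Ke^{-S_\tau})_+\ge1_A(1-Ke^{-S_\tau})$ in (6) gives $\mathcal R_Y(m)\ge\Pr[A\mid Y]$. Hence
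$$1-e_k\ge\Pr[cM<W_T+\tau\wedge T].\tag{7}$$
With $T$ in place of $\tau\wedge T$, the right side equals $1-\pi_k(c)$. Given $(W_T,\tau)$, the difference is the probability that $M$ lies in an interval of length $(T-\tau)_+/c$. This is at most $1\{\tau<T\}$, and at most $G_k(T-\tau)_+/c$. $\Box$

**Proof of Theorem 1.** Put $z=|\sigma-\mu_k|$, $t=\sqrt{2z^2+2\log H+6}$ and $r=\epsilon t\ge\epsilon$. By Lemma 1 and Markov's inequality, $\Pr[|\sqrt\tau-\sigma|>s]\le2e^{-s^2/\epsilon^2}$.

For $c=\sigma+r$ and $s\ge r$ we have $\sigma+s\le cs/r$. Thus
$$\mathbf E(\tau-c^2)_+\le\int_r^\infty4(\sigma+s)e^{-s^2/\epsilon^2}ds\le\frac{2c\epsilon^2}{r}e^{-t^2}.$$
For $c=\sigma-r>0$,
$$\mathbf E(c^2-\tau)_+\le2c\,\mathbf E(c-\sqrt\tau)_+\le4c\int_r^\infty e^{-s^2/\epsilon^2}ds\le\frac{2c\epsilon^2}{r}e^{-t^2}.$$
With $\delta=2\epsilon He^{-t^2}$, Lemma 2 now gives
$$\pi_k(\sigma+r)-\delta\le e_k\le\pi_k(\sigma-r)+\delta.$$
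The right inequality also holds when $\sigma-r\le0$, because $e_k\le\pi_k(0)$.

We absorb $\delta$ by moving the argument of $\pi_k$ a further $\epsilon$. If $|x-\sigma|\le r+\epsilon$, then
$$\tfrac12(x-\mu_k)^2\le z^2+\epsilon^2(t+1)^2\le z^2+\tfrac12(t^2+1)=t^2-\log H-\tfrac52.$$
By Jensen's inequality and $\operatorname{Var}M\le1$,
$$-\pi_k'(x)=\mathbf E\phi(x-M)\ge\frac{e^{-(x-\mu_k)^2/2}}{\sqrt{2\pi e}}\ge\frac{e^2}{\sqrt{2\pi}}He^{-t^2}\ge\frac\delta\epsilon.$$
Hence $\pi_k(\sigma+r+\epsilon)\le e_k\le\pi_k(\sigma-r-\epsilon)$, that is, $|\sigma_k-\sigma|\le\epsilon(t+1)$. Since $(t+1)^2\le2t^2+2$, this proves (1).

Next, $z^2\le2I+2\log k$ and $\log H+4\le\sqrt{2\log k}+4\le8\log k$. These give (2), since $2\sqrt5<5$.

Finally, $|\pi_k'|\le1$ and Lemma 2 imply, for all $a\ge0$ and $s>0$,
$$\sup_k|e_k-\pi_k(a)|\le s+\Pr[|\sqrt\tau-a|>s].\tag{8}$$
Taking $a=\sigma$ and $s=\epsilon\sqrt{\log(1/\epsilon)}$ proves (3). $\Box$

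**Proof of Theorem 2.** The implication (iv) $\Rightarrow$ (ii) follows from (8), and (ii) $\Rightarrow$ (i) is immediate. Write $a=\sqrt{2\iota}$.

*(iii) $\Rightarrow$ (iv).* For a continuous, compactly supported $\varphi$,
$$\mathbf E[\varphi(u(X,Y))\mid Y]=\mathbf E[e^{u(X',Y)}\varphi(u(X',Y))\mid Y].$$
By (iii), the mean of this variable tends to $\mathbf E\varphi(\iota+aZ)$, and its second moment tends to the square of that number. Thus $F_Y$ converges weakly, in probability, to $N(\iota,2\iota)$.

Use the clock (4), and let $N_t^*=e^{-a\beta_t-\iota t}$. Convergence of quantiles gives $\psi_Y(\beta_1)-N_1^*\to0$ in probability. Since $\mathbf E\psi_Y(\beta_1)\le1=\mathbf EN_1^*$,
$$\mathbf E|\psi_Y(\beta_1)-N_1^*|\le2\mathbf E(N_1^*-\psi_Y(\beta_1))_+\to0.$$
Consequently $m(Y)\to1$ in $L^1$, $\tau_0\to0$ in probability, and $\mathbf E|N_1-N_1^*|\to0$.

Write $dN_t=\gamma_t\,d\beta_t$. By Doob's inequality and F4, both $\sup_t|N_t-N_t^*|$ and $\int_0^1(\gamma_t+aN_t^*)^2dt$ tend to zero in probability. The process $N^*$ is positive and continuous, and its law does not vary along the sequence. Hence $[R]_1=\int_0^1(\gamma_t/N_t)^2dt\to a^2$ in probability, which proves (iv).

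*(i) and $I\to\iota$ imply (iii).* Put $g(t)=\mathbf EQ_Y(t)$ and $g_*(t)=\exp(a\Phi^{-1}(t)-\iota)$. Both are nondecreasing probability densities on $(0,1)$. By (5) and (i), every moment of $g$ converges to that of $g_*$, so the distribution functions converge. These are convex, so $g\to g_*$ pointwise on $(0,1)$. By Scheffé's lemma, the convergence also holds in $L^1$.

The chain rule for relative entropy gives
$$I=\mathbf E\int Q_Y\log Q_Y=\int g\log g+\mathbf E\int Q_Y\log(Q_Y/g).$$
By Fatou's lemma, $\liminf\int g\log g\ge\int g_*\log g_*=\iota$. The last term is nonnegative, so it tends to zero. Pinsker's inequality then yields $\mathbf E\int|Q_Y-g_*|\to0$.

The pair $(L(X',Y),L(X'',Y))$ has the law of $(Q_Y(U_1),Q_Y(U_2))$, with independent uniform $U_1,U_2$. It therefore converges in law to $(g_*(U_1),g_*(U_2))$, which is (iii). $\Box$

### 5.1 Assumptions of Theorem 1

**Lemma 4.** *Let $\tau,V\ge0$ be integrable. Suppose that*
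$$\mathbf E\exp\{\lambda(\tau-V)-2\lambda^2\eta^2V\}\le1\quad\text{for }|\lambda|\le1/(2\eta^2).$$
*Then $\operatorname{sp}(\tau)\le C(\eta+\operatorname{sp}(V))$.*

**Proof.** Put $a=\sqrt{\mathbf EV}$ and $b=a+r$, with $r>0$. Suppose $|\sqrt V-a|\le r$ and $|\sqrt\tau-a|>3r$. Then $V\le b^2$ and $|\sqrt\tau-\sqrt V|\ge2r$. Either $\sqrt\tau>b$, or $a>3r$ and $\sqrt V\ge b/2$. In both cases $|\tau-V|\ge rb$. Markov's inequality with $\lambda=\pm r/(4\eta^2b)$ gives
$$\Pr[|\sqrt\tau-a|>3r]\le\Pr[|\sqrt V-a|>r]+2e^{-r^2/(8\eta^2)}.$$
Now apply F1. $\Box$

**Proof of Theorem 3(a).** We have $u=\sum_mu_m$ and $\mathbf E[e^{-u_m}\mid Y,X_{<m}]=1$. Skorokhod's construction [21] expresses the conditional law of $e^{-u_m}$, measurably, as a mixture of mean-one laws supported on at most two points of $[e^{-\eta},e^\eta]$.

At stage $m$, draw such a pair of points. Run $S$ until its increment $U$ makes $e^{-U}$ equal to one of them. Since $e^{-S}$ is a martingale, $U$ has the required conditional law. Then draw $X_m$ from its law given $Y$, $X_{<m}$ and $u_m=U$. If $\theta_m$ is the duration of stage $m$, then $\tau=\sum_m\theta_m$ is a clock.

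Each $\theta_m$ is an exit time from an interval of length at most $2\eta$. From any starting point in that interval, the displacement $U$ at exit satisfies, by Hoeffding's lemma,
$$0=\log\mathbf Ee^{-U}\le-\mathbf EU+\eta^2/2.$$
The mean exit time $2\mathbf EU$ is therefore at most $\eta^2$. Apply the Markov property to $\theta^n=n\int_0^\theta(\theta-t)^{n-1}dt$ and use induction. Given $Y$ and the earlier stages, this yields
$$\mathbf E\theta_m^n\le n!\,\eta^{2(n-1)}a_m,\qquad a_m:=\mathbf E\theta_m=2\mathbf E[u_m\mid Y,X_{<m}]\le\eta^2.$$
Summing the exponential series, for $|\lambda|\eta^2\le1/2$ and with the same conditioning,
$$\mathbf Ee^{\lambda\theta_m}\le\exp(\lambda a_m+2\lambda^2\eta^2a_m).$$
Iterating over $m$ verifies the hypothesis of Lemma 4 with $V=\sum_ma_m$.

For independent pairs, $a_m$ depends only on $Y_m$. The $a_m$ are then independent and lie in $[0,\eta^2]$, so $\mathbf Ee^{\lambda a_m}\le\exp\{(\lambda+2\lambda^2\eta^2)\mathbf Ea_m\}$ for the same $\lambda$. Lemma 4, applied to the pair $(V,\mathbf EV)$, gives $\operatorname{sp}(V)\le C\eta$. $\Box$

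**Proof of Theorem 3(b).** We use Föllmer's drift. Fix $y$, write $\ell=u(\cdot,y)$, and put
$$v_t(x)=\nabla\log\mathbf E\,e^{\ell(x+\sqrt{1-t}\,X')}.$$
With $s=1-t$, differentiation gives $\nabla v_t(x)=s^{-2}\Sigma-s^{-1}\mathrm{Id}$. Here $\Sigma$ is the covariance of the density proportional to $\exp\{\ell(w)-|w-x|^2/(2s)\}$. By F2, its eigenvalues lie between $s/(1+\kappa s)$ and $s/(1-\kappa s)$. Hence $\|\nabla v_t\|\le2\kappa\le1$.

Tilt Wiener measure on paths $\omega$ by $e^{\ell(\omega_1)}$. Then $\omega_1$ has the law of $X$ given $Y=y$. By Girsanov's theorem and Itô's formula, there is a Brownian motion $\beta$ with
$$d\omega_t=v_t(\omega_t)\,dt+d\beta_t,\qquad\ell(\omega_1)=\int_0^1v_t(\omega_t)\cdot d\beta_t+\frac12\int_0^1|v_t(\omega_t)|^2dt.$$
By F4, $\tau=\int_0^1|v_t(\omega_t)|^2dt$ is a clock.

The drift is Lipschitz, so $\omega$ is a function of $\beta$. By Grönwall's inequality, a shift of $\beta$ with Cameron–Martin norm $r$ changes $\omega$ by at most $er$ in the uniform norm. It therefore changes $\sqrt\tau$ by at most $2e\kappa r$. By F1, F2 and Lemma 1,
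$$\big\|\sqrt\tau-\sqrt{2J(y)}\big\|_{\psi_2}\le C\kappa\quad\text{given }Y=y.\tag{9}$$
Integrating over $y$ and using the triangle inequality proves the first claim.

For a jointly Gaussian pair, use canonical coordinates with correlations $\rho_i$. We may take $\kappa=\rho^2/(1-\rho^2)$, and
$$2J(y)=\sum_i\rho_i^2y_i^2+\sum_i\big(-\log(1-\rho_i^2)-\rho_i^2\big).$$
The second sum is nonnegative, so $\sqrt{2J}$ is a $\rho$-Lipschitz function of a standard normal vector. Apply F1 and F2. $\Box$

**Proof of Theorem 3(c).** Write $\eta=\|B\|$ and $D=\|B\|_F^2\ge\eta^2$. Part (b) applies with $\kappa=\eta^2\le1/4$, so it remains to bound $\operatorname{sp}(J(Y))$. A subscript $y$ will denote conditioning on $Y=y$. Every posterior satisfies F2 with $\alpha=3/4$.

*Step 1: changing one response.* Since $S_\tau=W_\tau+\tau/2$, Lemma 1 and (9) give
$$\operatorname{Var}_y(u)\le2\mathbf E_y\tau+\tfrac12\operatorname{Var}_y\tau\le4J(y)+C\kappa^2(J(y)+\kappa^2)\le C(J(y)+D).$$
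Let $y^j$ agree with $y$ outside coordinate $j$, and set $r_j(x)=p(x\mid y^j)/p(x\mid y)$. Then $\mathbf E_yr_j=1$, $\mathbf E_y\log r_j\le0$, and $\nabla\log r_j=\delta_j(x)b_j$ with $|\delta_j|\le2$. By Jensen's inequality and F2,
$$0\le\mathbf E_y[r_j\log r_j]\le\log\mathbf E_yr_j^2\le11|b_j|^2.$$
For a unit vector $w$, F2 also gives
$$\operatorname{Var}_y\Big(\sum_jw_jr_j\Big)\le\tfrac43\mathbf E_y\Big|\sum_jw_jr_j\delta_jb_j\Big|^2\le C\eta^2\sum_jw_j^2\,\mathbf E_yr_j^2\le C\eta^2.$$
By Cauchy–Schwarz and maximization over $w$, we get $\sum_j\operatorname{Cov}_y(r_j,u)^2\le C\eta^2\operatorname{Var}_y(u)$. Now use the identity
$$J(y^j)-J(y)=\operatorname{Cov}_y(r_j,u)+\mathbf E_y[r_j\log r_j]$$
and the bound $\sum_j|b_j|^4\le\eta^2D$. They show that
$$\sum_j(J(y^j)-J(y))^2\le C\eta^2(J(y)+D).$$
Thus $f=\sqrt{J+D}$ satisfies the condition of F3 with $v=C\eta^2$. Given $X$, the variable $f(Y)-\mathbf E[f(Y)\mid X]$ has $\psi_2$ norm at most $C\eta$.

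*Step 2: changing the stimulus.* We have
$$\nabla_x\mathbf E[f(Y)\mid X=x]=\sum_jb_j\operatorname{Cov}\big(f(Y),\lambda_j'(Y_j,b_j^Tx)\mid X=x\big).$$
The scores $\lambda_j'$ are conditionally independent and centered, with variances at most $1$. By Bessel's inequality, the gradient has norm at most $\eta\operatorname{Var}(f(Y)\mid X=x)^{1/2}\le C\eta^2$. Together with Step 1, F1 and F2, this gives $\operatorname{sp}(J(Y)+D)\le C\eta$. Finally,
$$|\sqrt J-\sqrt I|\le\big(1+2\sqrt{D/I}\big)\big|\sqrt{J+D}-\sqrt{I+D}\big|,$$
which proves the general bound.

*Step 3: logistic responses.* Let $\varsigma(s)=e^s/(1+e^s)$ and $\Theta=B(Y-\mathbf EY)$. The law of total variance and F2 give $\operatorname{Cov}(Y)\preceq(\frac14+\frac{\eta^2}{16})\mathrm{Id}$, so $\mathbf E|\Theta|^2\le D$. Gaussian integration by parts and $|b_j|\le1/2$ give
$$\mathbf E\langle X,\Theta\rangle=\sum_j|b_j|^2\,\mathbf E\varsigma'(b_j^TX)\ge c_0D.$$
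The variational formula for relative entropy, applied to linear functions, gives $J(y)\ge\frac12|\mathbf E_yX|^2$. By Cauchy–Schwarz, $c_0D\le\sqrt{2I}\sqrt D$, which is the required lower bound on $I$. $\Box$

### 5.2 Examples of Section 3

For a probability density $g$ on $[0,1)$, define the *circle model* by taking $Y$ uniform and $X=Y+E\pmod1$, with $E\sim g$ independent of $Y$. Then $L(x,y)=g(x-y)$, and $u(X,Y)$ is independent of $Y$.

**Proof of Proposition 1(a).** Put $z=|\sigma-\mu_k|$ and take $0<\theta\le1/8$. Use the sign $+$ if $\sigma<\mu_k$, and $-$ otherwise. Let $s_t=1\pm t$, and define $m>0$ by
$$\sigma^2=m^2+s_\theta^2-1-2\log s_\theta.$$
The terms after $m^2$ sum to a number in $[0,3\theta^2]$, so $\sigma-\theta\le m\le\sigma$.

Take the circle model with $E=\Phi(m+s_\theta Z)$. In the coordinate $\Phi^{-1}(x-y)$, the prior is $N(0,1)$ and the posterior is $N(m,s_\theta^2)$. Thus $2J\equiv\sigma^2$, and (9) applies with $\kappa=|1-s_\theta^{-2}|\le3\theta$. Choosing $\theta=c_0\epsilon$ makes the spread at most $\epsilon$.

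Let $P_s$ be the distribution function of $M+sZ$. The rule that selects the exemplar with the largest coordinate $\Phi^{-1}(x-y)$ shows that $1-e_k\ge P_{s_\theta}(m)$.

The score $(\log f_s)'$ has mean zero under $f_s$. Lemma 3 therefore gives $|(\log f_s)'(\mu_k)|\le s^{-2}\sqrt{1+s^2}\le2$ for $s\in[7/8,9/8]$. For $0\le t\le\theta$, put $x_t=m+(\theta-t)z/5$. Then $|x_t-\sigma|\le z/10$. By Lemma 3 and $z\ge10$,
$$\pm s_t(\log f_{s_t})'(x_t)\ge s_t\Big(\frac{0.9z}{1+s_t^2}-2\Big)\ge0.44z-2.25\ge z/5.$$
The heat equation $\partial_sP_s=sf_s'$ shows that $t\mapsto P_{s_t}(x_t)$ is nondecreasing. Hence $1-e_k\ge P_1(x_0)=1-\pi_k(x_0)$, and
$$\sigma_k\ge m+\theta z/5\ge\sigma+\theta z/10.\qquad\Box$$

**Proof of Proposition 1(b).** For $k\ge3$, put
$$a=\mu_k,\qquad r=\epsilon\sqrt{\tfrac12\log(1/\epsilon)},\qquad A=\{|W_{a^2}|\le ra\},\qquad\tau=(a+r1_A)^2.$$
This stopping time is bounded, so $e^{-S_\tau}$ is a probability density. Let $g$ be the quantile function of $e^{S_\tau}$ under that density. Then $\tau$ is a clock for the circle model of $g$.

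Since $\Pr[A]\le r$, we have $0\le\sigma-a\le r^{3/2}$. For small $\epsilon$,
$$\mathbf Ee^{(\sqrt\tau-\sigma)^2/\epsilon^2}\le e^{r^3/\epsilon^2}+r\epsilon^{-1/2}\le2,$$
so the spread is at most $\epsilon$.

Apply (7) with $c=a+r$ and let $k\to\infty$. Then $a\to\infty$, while $M-a$ and $W_{c^2}/c-W_{a^2}/a$ tend to zero in probability. Also $\tau/c-a$ equals $r$ on $A$ and tends to $-r$ off $A$. Thus
$$\liminf_k(1-e_k)\ge\Pr[|Z|\le r]+\Pr[Z>r]=\Phi(r).$$
On the other hand, $1-\pi_k(a+x)\to\Phi(x)$ for each $x$. Therefore $\liminf(\sigma_k-\sigma)\ge r-r^{3/2}$ and $\liminf(\pi_k(\sigma)-e_k)\ge\Phi(r)-\Phi(r^{3/2})$. Both are of order $r$. $\Box$

**Proof of Proposition 1(c).** Take $d$ independent copies of the circle model with $g=a/b$ on $[0,b)$ and $g=(1-a)/(1-b)$ elsewhere. The Bayes rule compares the numbers of coordinates with $x_m-y_m\in[0,b)$. For the true and false exemplars, these counts are independent $\mathrm{Bin}(d,a)$ and $\mathrm{Bin}(d,b)$ variables. Exchanging $a$ and $b$ reverses the rule and leaves $e_2$ unchanged.

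Take $b=1/4$, $a=b+\theta$ and $v=b(1-b)$. By Taylor expansion, the informations per coordinate of the two models are
$$\frac{\theta^2}{2v}-\frac{(1-2b)\theta^3}{6v^2}+O(\theta^4)\quad\text{and}\quad\frac{\theta^2}{2v}-\frac{(1-2b)\theta^3}{3v^2}+O(\theta^4).$$
Their ratio is $1+\frac89\theta+O(\theta^2)$. $\Box$

**Proof of Proposition 2.** Give $X$ and $Y$ uniform marginals on $\{-1,1\}^d$, $d\ge2$, with
$$L(x,y)=\Big(1-\frac1d\Big)\prod_{m=1}^d\Big(1+\frac{x_my_m}{\sqrt d}\Big)+\frac{2^d}{d}1\{x=y\}.$$
Multiplying each coordinate by an independent uniform variable on $(0,1)$ gives an equivalent example with Lebesgue densities. For $x\ne y$,
$$u(x,y)=(1+d/2)\log(1-1/d)+\operatorname{artanh}(d^{-1/2})\langle x,y\rangle.$$
This part contributes $\frac12+o(1)$ to $I$. The event $X=Y$ has probability $(1+o(1))/d$, and on it $u=d\log2+O(\log d)$. Hence $I\to\frac12+\log2$, which is A1.

For $k$ independent pairs $(X^{(j)},Y^{(j)})$, the probability that some $X^{(i)}$ equals some $Y^{(j)}$ tends to zero. By the multivariate central limit theorem, the array $u(X^{(i)},Y^{(j)})$ converges to independent normal variables of variance $1$, with mean $\frac12$ on the diagonal and $-\frac12$ off it. Since $p(y)$ is constant, A2 and A3 follow.

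The function $u$ depends only on the coordinatewise product of its arguments. For $i\ne l$, the products of $Y^{(j)}$ with $X^{(i)}$ and with $X^{(l)}$ are independent, because at least one of these two exemplars is uniform and independent of the other two vectors. So the covariances in A4 are exactly zero.

Condition (iii) of Theorem 2 holds with $\iota=\frac12$. The implication (iii) $\Rightarrow$ (i) does not use the limit of $I$, so $e_k\to\pi_k(1)$. $\Box$
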